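\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Class}{\mathcal{G}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Subgraph Selection with Node Rewards and Connected Penalties: Tight Approximation Ratios on Every Host Graph under Non-Uniform ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{subgraph selection problem (SGSP)} one chooses nodes of a host graph~$G$, earns the weight of each reward subgraph that is hit, and pays for each penalty subgraph that is chosen completely. We determine its approximability on every host graph when the rewards sit on single nodes and the penalty subgraphs are connected. Let $\chi_K(G)$ be the fractional chromatic number of $G$ when color classes may have components of up to $K$ nodes. After preprocessing $G$, the ratio~$\chi_K(G)$ is attained in time $2^K$ times a polynomial. We prove a matching lower bound under the non-uniform Exponential Time Hypothesis (ETH). For fixed $\eps,\beta>0$, every $G$ and every $K$ above a suitable power of $\log|V(G)|$, the ratio~$(1-\eps)\chi_K(G)$ requires circuits of size~$2^{K^{1-\beta}}$, even if they are built for $G$ alone. For arbitrary reward subgraphs and connected penalty subgraphs with at least two nodes, the corresponding ratios agree up to a factor of about two. For node rewards and connected penalties on proper minor-closed classes we find the exact polynomial-time threshold, without preprocessing and assuming only $\mathrm{P}\neq\NP$. It is $2$ for forests, $3$ for planar graphs and $t-1$ for graphs without a $K_t$ minor.
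\end{abstract}

\section{Introduction}
The value of an allocation in a combinatorial exchange often depends on two kinds of events: some bundles matter as soon as one of their items is chosen, and others only when all of them are. Heller, K\"ufer and Krumke~\cite{hkk} introduced the \emph{Reward-Penalty-Selection Problem} to model winner determination in this situation. In its graph theoretical form, the \emph{subgraph selection problem (SGSP)}, the items are the nodes of a \emph{host graph}, for instance a transport network. A selection of nodes earns the weight of every reward subgraph that it meets and loses the weight of every penalty subgraph that it contains.

The case studied in~\cite{hkk} has rewards on single nodes and connected penalty subgraphs. We call it the \emph{node-SGSP}. It is shown there to be $\NP$-hard on stars, and solvable in polynomial time on trees if each node lies in a bounded number of penalty subgraphs. That paper ends by asking how well the SGSP can be approximated and what happens on chordal graphs. Behind both questions is a more general one: how much does the structure of the host help?

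There is one evident way to use the host. Color it so that every monochromatic component has at most $K$ nodes, find the best selection inside each color class by enumeration, and return the best of these. The approximation ratio is at most the number of colors. Fractional colorings work as well, and we write $\chi_K(G)$ for the optimal fractional number of colors. Partition arguments of this kind are classical (cf.~\cite{baker,halldorsson}), and both the fractional version (cf.~\cite{dvorak}) and the use of colorings with small components (cf.~\cite{berge}) are known.

Lower bounds that hold for an \emph{arbitrary} prescribed graph are much rarer, since a reduction usually builds its own graph. For the exact solution of binary constraint satisfaction problems, Marx~\cite{marx} showed under ETH that dynamic programming over a tree decomposition is nearly optimal on every recursively enumerable class of constraint graphs. For approximation, Romero, Wrochna and \v{Z}ivn\'y~\cite{rwz} and Mezei, Wrochna and \v{Z}ivn\'y~\cite{mwz} gave approximation schemes on fractionally tree-width-fragile classes and conjectured that no other class has one. Their problems have bounded arity and are parameterized by the constraint graph, so our results do not decide these conjectures. Nearly tight trade-offs between ratio and running time are known for the \emph{Maximum Independent Set Problem (MIS)} in the worst case over all graphs (cf.~\cite{cln}). We know of no earlier approximation result for the SGSP in terms of its host.

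We show that for the node-SGSP the coloring algorithm is optimal on every single host and at every time scale from quasi-polynomial upwards. Given the coloring, it attains the ratio~$\chi_K(G)$ in time $2^K$ times a polynomial. Under non-uniform ETH, and for $K$ above a power of $\log|V(G)|$, the ratio~$(1-\eps)\chi_K(G)$ requires circuits of size~$2^{K^{1-\beta}}$ (Theorem~\ref{thm:lower}). Nothing is assumed about $G$, and the ratio need not be a constant. Under the same hypothesis this gives, for \emph{every} class of hosts, the exact approximation threshold of quasi-polynomial algorithms with preprocessing (Theorem~\ref{thm:class}).

The proof has two steps. First we encode a formula in conflicts among small sets of nodes, without looking at the edges of the host. If the formula is satisfiable, almost all nodes can be chosen together. If it is not, \emph{every} set of $K$ nodes contains a conflict of polylogarithmic size. This step combines the PCP of Moshkovitz and Raz~\cite{mr} with sampled products (cf.~\cite{bs}) of the biased long code (cf.~\cite{ds,dgkr}), and its analysis uses fingerprints in the manner of Kleitman and Winston~\cite{kw}. Second, ball growing (cf.~\cite{awerbuch}) cuts any selection into pieces of logarithmic radius at a negligible loss. Inside such a piece a conflict extends to a small \emph{connected} set, which can be penalized. For an unsatisfiable formula, every profitable selection is therefore essentially a color class.

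Section~\ref{sec:main} contains the definitions and the two matching bounds. Section~\ref{sec:variants} treats general reward subgraphs and algorithms without preprocessing. In Section~\ref{sec:classes} we obtain polynomial algorithms and matching $\NP$-hardness for minor-closed classes and for chordal graphs of bounded clique number. Some open questions close the paper.

\section{Problem Definition and Complexity Results}\label{sec:main}
Only the node set of a reward or penalty subgraph affects the profit, so we identify the two. A set of nodes is \emph{connected} if it induces a connected subgraph.

\begin{definition}[SGSP]
An instance consists of a host graph~$G=(V,E)$ and two explicitly listed families~$\Rew$ and $\Pen$ of nonempty subsets of $V$ with nonnegative rational weights~$w$. We seek a selection~$S\subseteq V$ that maximizes the profit
\begin{align*}
f(S)\coloneqq\sum_{R\in\Rew:\,R\cap S\neq\emptyset}w(R)-\sum_{P\in\Pen:\,P\subseteq S}w(P).
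\end{align*}
In the \emph{node-SGSP} every $R\in\Rew$ is a single node and every $P\in\Pen$ is connected.
\end{definition}

Throughout, $n\coloneqq|V|$ and $L\coloneqq\lceil\log_2 n\rceil+2$, and $N$ is the encoding length of the instance. For node weights~$a$ we write $a(S)\coloneqq\sum_{v\in S}a_v$. An algorithm has \emph{ratio}~$\rho$ if it returns a selection with $f(S)\geq\OPT/\rho$. A randomized algorithm has to do so with probability at least~$9/10$. \emph{Quasi-polynomial} means $2^{(\log N)^{\O(1)}}$. An algorithm \emph{with preprocessing} receives an additional string of length~$n^{\O(1)}$. This string may depend arbitrarily on the host, but not on the rewards and penalties.

\begin{definition}[Clustered coloring, cf.~\cite{nsw}]
A set~$X\subseteq V$ is \emph{$K$-clustered} if every component of $G[X]$ has at most $K$ nodes. With one variable for each $K$-clustered set~$X$, we put
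\begin{align}
\chi_K(G)\coloneqq\min\Big\{\sum_X x_X \;:\; \sum_{X\ni v}x_X\geq1\text{ for all }v\in V,\ x\geq0\Big\}.\label{lp:color}
\end{align}
\end{definition}

A basic optimal solution of~\eqref{lp:color} uses at most $n$ sets. A basic optimal solution of the dual consists of node weights~$a^*\geq0$ of encoding length~$n^{\O(1)}$ with
\begin{align}
a^*(V)=\chi_K(G)\qquad\text{and}\qquad a^*(X)\leq1\quad\text{for every $K$-clustered set }X.\label{eq:dual}
\end{align}

\subsection{The Coloring Algorithm}
\begin{lemma}\label{lem:restrict}
Let $S^*$ be an optimal selection for any instance of the SGSP. If a random set~$X$ contains each node with probability at least~$1/\rho$, then $\E f(S^*\cap X)\geq\OPT/\rho$.
\end{lemma}
\begin{proof}
Each summand of $f$, taken with its sign, is submodular, and $f(\emptyset)=0$. Write $S^*=\{v_1,\dots,v_m\}$ and $d_i\coloneqq f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\})$. These numbers sum to $\OPT$. By submodularity and optimality, $d_i\geq f(S^*)-f(S^*\setminus\{v_i\})\geq0$. Submodularity also gives $f(T)\geq\sum_{v_i\in T}d_i$ for every $T\subseteq S^*$. Now take expectations with $T=S^*\cap X$.
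\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
With preprocessing that depends only on $G$ and $K$, the node-SGSP on $G$ can be approximated with ratio~$\chi_K(G)$ in time~$2^KN^{\O(1)}$.
\end{theorem}
\begin{proof}
We store the sets used by a basic optimal solution~$x$ of~\eqref{lp:color}. Let $X$ be one of them. Each penalty set contained in $X$ lies in a single component of $G[X]$. Hence the best selection inside $X$ is found by trying all subsets of each component separately. We return the best result over all stored sets. The ratio follows from Lemma~\ref{lem:restrict} by drawing $X$ with probability~$x_X/\chi_K(G)$.
\end{proof}

\subsection{Embedding a Formula into a Prescribed Host}
A \emph{label cover instance} has a set~$Y$ of variables, an alphabet~$\Sigma$ and a list of constraints. A constraint consists of two distinct variables~$y,z$ and a set~$\Gamma\subseteq\Sigma\times\Sigma$ of allowed pairs of labels. We assume that each variable occurs in a constraint.

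\begin{theorem}[Moshkovitz and Raz~\cite{mr}]\label{thm:mr}
Let $\psi$ be a 3-CNF formula with $s$ clauses and let $0<\gamma\leq1/2$, where $\gamma$ may depend on $s$. In time $s^{\O(1)}2^{(1/\gamma)^{\O(1)}}$ one can compute a label cover instance with at most $s^{1+o(1)}(1/\gamma)^{\O(1)}$ variables and constraints, and with $\log|\Sigma|\leq(1/\gamma)^{\O(1)}$, such that the following holds. If $\psi$ is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $\gamma$ fraction of them.
\end{theorem}

Fix a host~$G$. In this section and the next, $\eps$ is the reciprocal of an integer greater than one. We put
\begin{align*}
\Lambda\coloneqq\frac{L}{\eps},\qquad t\coloneqq8L,\qquad\eta\coloneqq\frac{\eps}{40t},\qquad\ell\coloneqq\frac{8}{\eta},\qquad\gamma\coloneqq\frac{1}{4\ell^2},
\end{align*}
and apply Theorem~\ref{thm:mr} to a formula~$\psi$ with this $\gamma$. Since $1/\gamma=\O(\Lambda^2)$, there is an integer~$q=\Lambda^{\O(1)}$, independent of $\psi$, with $q\geq1+(2/\eta)\ln|\Sigma|$. Let $M\coloneqq q|Y|$.

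Every node of $G$ performs $t$ \emph{trials}. In a trial it draws a constraint~$(y,z,\Gamma)$ uniformly at random and then \emph{bans} each label of $y$ and each label of $z$ with probability~$\eta$. All random choices are independent. A set~$Q\subseteq V$ is a \emph{conflict} if there is a constraint~$(y,z,\Gamma)$ such that, for every $(\sigma,\sigma')\in\Gamma$, some node of $Q$ bans the label~$\sigma$ of $y$ or the label~$\sigma'$ of $z$. Supersets of conflicts are conflicts.

\begin{lemma}\label{lem:yes}
Let $\psi$ be satisfiable and let $a\geq0$ be fixed node weights. With probability at least~$9/10$ there is a set~$S$ with $a(S)\geq(1-\eps/2)a(V)$ that contains no conflict.
\end{lemma}
\begin{proof}
Fix a labeling that satisfies all constraints, and let $S$ be the set of nodes that ban none of its labels. Then $S$ contains no conflict. A node is missing from $S$ with probability at most~$2t\eta=\eps/20$, so the claim follows from Markov's inequality.
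\end{proof}

The next lemma is the central step. It matters that the size of the conflict does not depend on the size of the formula.

\begin{lemma}\label{lem:no}
Let $\psi$ be unsatisfiable. With probability at least~$9/10$, every set of at least $2M$ nodes contains a conflict with at most $2q$ nodes.
\end{lemma}
\begin{proof}
A \emph{fingerprint} is a family~$T=(T_y)_{y\in Y}$ of subsets of $V$ with $|T_y|\leq q$. There are at most $(n+1)^M$ fingerprints. The \emph{list}~$\Sigma_y$ of $y$ consists of the labels of $y$ that are not banned by any node of $T_y$. We call $T$ \emph{consistent} if $\Gamma\cap(\Sigma_y\times\Sigma_z)\neq\emptyset$ for every constraint~$(y,z,\Gamma)$. In that case all lists are nonempty, and we call a node \emph{passive} for $T$ if, for every $y$, it bans fewer than $\eta|\Sigma_y|/2$ labels of the list of $y$.

We first bound the number of passive nodes. Fix a fingerprint~$T$ and a set~$Z$ of $M$ nodes disjoint from $\bigcup_yT_y$. Condition on the trials of the nodes in $\bigcup_yT_y$. This determines the lists. Suppose that $T$ is consistent, and call a list \emph{long} if it has more than $\ell$ labels. At least half of the constraints involve a variable with a long list. Otherwise, choosing each label uniformly from its list would satisfy an expected fraction of at least $1/(2\ell^2)>\gamma$ of the constraints.

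Consider a trial of a node in $Z$. With probability at least~$1/2$ it draws a constraint with a long list, say of length~$m$. The number of labels that it then bans from this list is binomial with mean~$\eta m$. By Chebyshev's inequality, this number is below $\eta m/2$ with probability at most~$4/(\eta m)\leq1/2$. Hence a node of $Z$ is passive with probability at most
\begin{align*}
(3/4)^t\leq8^{-L}\leq(4n)^{-3},
\end{align*}
independently of the other nodes of $Z$. A union bound over $T$ and $Z$ gives a failure probability of at most $(n+1)^Mn^M(4n)^{-3M}\leq1/10$ for the following statement:
\begin{align}
\text{each consistent $T$ has fewer than $M$ passive nodes outside $\textstyle\bigcup_yT_y$.}\label{eq:event}
\end{align}

Assume~\eqref{eq:event}, and let $C\subseteq V$ contain no conflict with at most $2q$ nodes. We construct a fingerprint from $C$, treating each variable~$y$ separately. Start with $T_y=\emptyset$. As long as the current list~$\Sigma_y$ is nonempty and some node of $C$ bans at least an $\eta/2$ fraction of it, add such a node to $T_y$. After $j$ steps the list has at most $|\Sigma|e^{-\eta j/2}$ labels, so there are at most $q$ steps.

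For every constraint~$(y,z,\Gamma)$, the set~$T_y\cup T_z\subseteq C$ has at most $2q$ nodes and is therefore not a conflict. Thus $T$ is consistent. In particular no list became empty, so by the stopping rule every node of $C$ is passive. Since $|\bigcup_yT_y|\leq M$, statement~\eqref{eq:event} yields $|C|<2M$.
\end{proof}

So far the edges of $G$ have played no role. They enter through a node-weighted form of ball growing.

\begin{lemma}\label{lem:balls}
Given node weights~$a\geq0$ and a set~$S\subseteq V$, one can find in polynomial time a set~$X\subseteq S$ such that $a(S)\leq(1+\eps/2)a(X)$ and every component of $G[X]$ has radius at most~$4\Lambda$.
\end{lemma}
\begin{proof}
Start with $U=S$ and $X=\emptyset$. While $U\neq\emptyset$, choose a node~$v\in U$ of largest weight, and let $B_j$ be the ball of radius~$j$ around $v$ in $G[U]$. Take the smallest $j\geq0$ with $a(B_{j+1})\leq(1+\eps/2)a(B_j)$. Add $B_j$ to $X$ and delete $B_{j+1}$ from $U$.

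If $j>0$, then $a_v>0$ and $(1+\eps/2)^ja_v<a(B_j)\leq na_v$. This gives $j\leq\ln n/\ln(1+\eps/2)\leq4\Lambda$. All neighbors of $B_j$ in $U$ are deleted, so the chosen balls are the components of $G[X]$. The deleted sets partition $S$, which proves the bound on the weight.
\end{proof}

We call a set of nodes \emph{$\Pen$-free} if it contains no member of $\Pen$.

\begin{theorem}[Embedding]\label{thm:embed}
There are an absolute constant~$c_0$ and a randomized algorithm with the following properties. Given a graph~$G$, the number~$\eps$ and a 3-CNF formula~$\psi$ with $s$ clauses, it computes in time~$s^{\O(1)}2^{\Lambda^{c_0}}$ a family~$\Pen$ of connected sets of $G$, each with at least two and at most $\Lambda^{c_0}$ nodes. For any fixed node weights~$a\geq0$, each of the following holds with probability at least~$9/10$.
\begin{enumerate}[(i)]
\item If $\psi$ is satisfiable, some $\Pen$-free set has weight at least $(1-\eps/2)a(V)$.
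\item If $\psi$ is unsatisfiable, then for every $\Pen$-free set~$S$ the set~$X$ of Lemma~\ref{lem:balls} is $K_0$-clustered, where $K_0=s^{1+o(1)}\Lambda^{c_0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r\coloneqq8q\Lambda+1$, and let $\Pen$ consist of all connected conflicts~$P$ with $2\leq|P|\leq r$. There are at most $(n+1)^r\leq2^{Lr}$ candidates, and each is checked by going through all constraints and all allowed pairs. This gives the running time. Part~(i) is Lemma~\ref{lem:yes}.

For~(ii), assume the conclusion of Lemma~\ref{lem:no}. Suppose a component~$C$ of $G[X]$ has at least $2M$ nodes. Then it contains a conflict~$Q$ with $|Q|\leq2q$. Take a center of $G[C]$ together with a shortest path in $G[C]$ from it to each node of $Q$. If this gives a single node, add one of its neighbors in $C$. We obtain a connected conflict with at least two and at most $r$ nodes. It belongs to $\Pen$ and is contained in $S$, a contradiction. So $X$ is $2M$-clustered, and $2M\leq s^{1+o(1)}\Lambda^{\O(1)}$.
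\end{proof}

\subsection{The Lower Bound}
We use the hypothesis of Impagliazzo, Paturi and Zane (cf.~\cite{ipz}) in its version for circuits and for all large input lengths. This version is the appropriate one here, because an arbitrary host need not be constructible by an algorithm and has only one size.

\begin{definition}[Non-uniform ETH]
Non-uniform ETH asserts that there is a $\lambda>0$ such that, for all sufficiently large~$s$, no Boolean circuit of size~$2^{\lambda s}$ decides the satisfiability of 3-CNF formulas with $s$ clauses.
\end{definition}

Given $G$, $K$ and $\eps$, we call an instance of the node-SGSP \emph{basic} if the node rewards are the weights~$a^*$ from~\eqref{eq:dual}, every penalty equals $a^*(V)$, and every penalty set has at least two and at most $\Lambda^{c_0}$ nodes. A basic instance is described by the incidence vector of $\Pen$, which has at most $2^{\Lambda^{c_0+1}}$ bits. This bound does not depend on $K$.

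\begin{theorem}[Lower bound on every host]\label{thm:lower}
Assume non-uniform ETH. For every $0<\beta<1$ there is a constant~$c$ such that the following holds for every graph~$G$, every $\eps$ and every integer~$K\geq(L/\eps)^c$. Any circuit, deterministic or randomized, that has ratio~$(1-\eps)\chi_K(G)$ on the basic instances of the node-SGSP on $G$ has size greater than~$2^{K^{1-\beta}}$.
\end{theorem}
\begin{proof}
Suppose a circuit~$D$ of size at most~$2^{K^{1-\beta}}$ has this ratio, and let $s\coloneqq\lfloor K^{1-\beta/2}\rfloor$. Since $\Lambda\geq2$, a large $c$ makes $K$ and $s$ as large as we wish, uniformly in $G$ and $\eps$. For large $c$ we thus have $K_0\leq K^{1-\beta/4}\Lambda^{c_0}\leq K$.

Given a formula~$\psi$ with $s$ clauses, compute $\Pen$ by Theorem~\ref{thm:embed} and run $D$ on the resulting basic instance. Accept if the returned selection has profit greater than~$1+\eps/2$.

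If $\psi$ is satisfiable, then $\OPT\geq(1-\eps/2)\chi_K(G)$ with probability at least~$9/10$. So with probability at least~$4/5$ the returned profit is at least
\begin{align*}
\frac{1-\eps/2}{1-\eps}>1+\frac{\eps}{2}.
\end{align*}
Now let $\psi$ be unsatisfiable. A selection that is not $\Pen$-free has profit at most zero. With probability at least~$9/10$, every $\Pen$-free selection~$S$ satisfies $a^*(S)\leq(1+\eps/2)a^*(X)$ for some $K$-clustered set~$X$. By~\eqref{eq:dual} its profit is then at most~$1+\eps/2$, and we reject.

With $G$, $a^*$ and $D$ built in, this test is a randomized circuit of size $2^{K^{1-\beta}}+s^{\O(1)}2^{\Lambda^{\O(1)}}$. For large $c$ this is $2^{\O(K^{1-\beta})}$. There are $2^{\O(s\log s)}$ formulas with $s$ clauses. Hence the majority of $\O(s\log s)$ copies, with suitably fixed random bits, is correct on all of them. For large $c$ the resulting circuit has size less than~$2^{\lambda s}$, which contradicts the hypothesis.
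\end{proof}

For an arbitrary nonempty class~$\Class$ of graphs we define
\begin{align*}
\kappa(\Class)\coloneqq\inf_{c\in\N}\ \sup_{G\in\Class}\ \chi_{L^c}(G)\ \in[1,\infty],
\end{align*}
where $L$ refers to the number of nodes of $G$. The two bounds combine as follows.

\begin{theorem}[Threshold of every class]\label{thm:class}
Let $\rho\geq1$. If $\rho>\kappa(\Class)$, the node-SGSP on $\Class$ has a quasi-polynomial algorithm with preprocessing and ratio~$\rho$. If $\rho<\kappa(\Class)$, it has no such algorithm, even a randomized one, unless non-uniform ETH fails.
\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:upper} with $K=L^c$. For the second, fix $\eps$ with $\rho/(1-\eps)<\kappa(\Class)$. Basic instances have encoding length~$2^{L^{\O(1)}}$. An algorithm as in the statement therefore yields circuits of size~$2^{L^d}$ for them, where $d$ depends neither on $G$ nor on $K$. For every $c$ there is a $G\in\Class$ with $\rho<(1-\eps)\chi_{L^c}(G)$. If $c$ is large, Theorem~\ref{thm:lower} with $\beta=1/2$ and $K=L^c$ requires size greater than~$2^{L^{c/2}}$. For $c\geq2d$ this is a contradiction.
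\end{proof}

We give two examples, both under non-uniform ETH. The complete graph on $n$ nodes has $\chi_K=n/K$ for $K\leq n$. Its basic instances are the independent set problem in hypergraphs of polylogarithmic rank. Thus, for $K$ as in Theorem~\ref{thm:lower}, improving on the ratio~$n/K$ by any constant factor requires size~$2^{K^{1-\beta}}$.

In the $d$-dimensional hypercube, a subgraph with at most $K$ nodes has average degree at most~$\log_2K$ by the edge isoperimetric inequality. Counting the edges that leave a $K$-clustered set~$X$ gives $|X|(d-\log_2K)\leq d(n-|X|)$, and so $\chi_K\geq2-(\log_2K)/d$. As hypercubes are bipartite, their threshold is exactly~$2$.

\section{Problem Variants}\label{sec:variants}
In this section we examine the restriction to node rewards and the role of preprocessing.

\subsection{Arbitrary Reward Subgraphs}
In the \emph{set-SGSP} the reward sets are arbitrary, and every penalty set is connected and has at least two nodes. Basic instances are of this form, so Theorem~\ref{thm:lower} applies unchanged. The coloring algorithm extends at the cost of a factor of two.

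\begin{theorem}[set-SGSP]\label{thm:set}
With preprocessing that depends only on $G$ and $K$, the set-SGSP on $G$ can be approximated with ratio~$2\chi_K(G)$ in time~$2^{\O(K)}N^{\O(1)}$.
\end{theorem}
\begin{proof}
As in Theorem~\ref{thm:upper}, it suffices to obtain half of the best profit inside a given $K$-clustered set~$X$. Let $C$ range over the components of $G[X]$, and let $b(T)$ be the total weight of the penalty sets contained in $T$. We solve the linear program
\begin{align*}
\max\quad&\sum_{R\in\Rew}w(R)y_R-\sum_C\sum_{T\subseteq C}b(T)p_{C,T}\\
\text{s.t.}\quad&\sum_{T\subseteq C}p_{C,T}=1&&\text{for all }C,\\
&y_R\leq\sum_C\ \sum_{T\subseteq C:\,T\cap R\neq\emptyset}p_{C,T}&&\text{for all }R\in\Rew,\\
&p\geq0,\quad 0\leq y\leq1.
\end{align*}
Since the penalty sets are connected, its value is at least $\max_{S\subseteq X}f(S)$.

Independently for each $C$, draw a set~$T\subseteq C$ with probability~$p_{C,T}$. Then keep each drawn node independently with probability~$0.7$. A reward set~$R$ is hit with probability at least
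\begin{align*}
1-e^{-0.7y_R}\geq(1-e^{-0.7})y_R\geq y_R/2.
\end{align*}
A penalty set that was drawn completely survives with probability at most $0.7^2<1/2$. Hence the expected profit is at least half the value of the program. Conditional expectations can be computed within the time bound, because the components are independent. Fixing their outcomes one after the other makes the algorithm deterministic.
\end{proof}

Neither condition on the penalty sets can be dropped. If they need not be connected, every host behaves like a complete graph. If penalties on single nodes are combined with larger reward sets, then already stars encode the MIS, by a reduction similar to one in~\cite{ashley}.

To see this, let $F$ be a graph and take a star with center~$z$ and leaf set~$V(F)$. Give reward~$1$ to each leaf and to the path~$(u,z,v)$ for each edge~$uv$ of $F$. Give each leaf the penalty~$\deg_F(v)$, and give $z$ a penalty larger than the total reward. A set~$S$ of leaves has profit $|S|-|E(F[S])|$, and the maximum of this expression is the independence number of $F$. So the ratio~$n^{1-\delta}$ is $\NP$-hard for every $\delta>0$ (cf.~\cite{zuckerman}).

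\subsection{Algorithms without Preprocessing}
A good coloring may be hard to find. One could hope that an algorithm for the node-SGSP avoids this difficulty by not computing one. Under a standard cryptographic assumption, this is impossible.

A \emph{subexponentially secure generator} is a polynomial-time computable family of maps $g\colon\{0,1\}^k\to\{0,1\}^{2k}$ with the following property. For some $\theta>0$ and all large~$k$, no circuit of size~$2^{k^\theta}$ distinguishes the image of a uniform string from a uniform string with advantage~$1/10$.

\begin{theorem}[Approximation is equivalent to coloring]\label{thm:uniform}
Assume that a subexponentially secure generator exists. For every class~$\Class$ and every constant~$\rho_0\geq1$, the following statements about randomized quasi-polynomial algorithms without preprocessing are equivalent.
\begin{enumerate}[(i)]
\item For every $\rho>\rho_0$, some algorithm has ratio~$\rho$ for the node-SGSP on $\Class$.
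\item For every $\rho>\rho_0$ there are a constant~$c$ and an algorithm which, given $G\in\Class$ and node weights~$a\geq0$, finds an $L^c$-clustered set of weight at least~$a(V)/\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\rho_0<\rho_1<\rho$ and $\eps$ with $(1-\eps)^2/\rho_1\geq1/\rho$. The output required in~(ii) can be checked, so its success probability can be amplified by repetition.

Assume~(ii) for $\rho_1$. We use multiplicative weights (cf.~\cite{ahk}). Start with unit weights. In each of $J\coloneqq\lceil\rho_1L/\eps^2\rceil$ rounds, compute a clustered set by~(ii) and multiply the weights of its nodes by $1-\eps$. If a node lies in $m$ of these sets, then $(1-\eps)^m\leq ne^{-\eps J/\rho_1}$. This implies $m\geq(1-\eps)^2J/\rho_1\geq J/\rho$. Optimizing inside each of the $J$ sets gives ratio~$\rho$ by Lemma~\ref{lem:restrict}.

Assume~(i), and let $A$ be an algorithm with ratio~$\rho_1$. Let $G$ and $a$ be given with $a(V)>0$. We replace $a_v$ by $\lfloor na_v/(\eps a(V))\rfloor$, which costs a factor of at most $1-\eps$ in the final guarantee. For $u\in\{0,1\}^{2k}$, let $\psi_u$ be a 3-CNF formula of size~$k^{\O(1)}$ that is satisfiable exactly if $u$ is in the image of $g$.

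Consider the following test on $u$. Compute $\Pen$ from $\psi_u$ by Theorem~\ref{thm:embed}, and run $A$ with rewards~$a$ and penalties~$a(V)$. Accept if $A$ returns a $\Pen$-free set~$S$ with $a(S)\geq(1-\eps/2)a(V)/\rho_1$. The size of the instance given to $A$ is bounded independently of $k$. So the test has circuits of size~$k^{\O(1)}2^{L^{\O(1)}}$, which is at most~$2^{k^\theta}$ if we choose $k=L^d$ for a large constant~$d$.

On the image of $g$ the test accepts with probability at least~$0.8$. On a uniform~$u$ it therefore accepts with probability at least~$0.7$. For a uniform~$u$, the formula is unsatisfiable and part~(ii) of Theorem~\ref{thm:embed} holds, except with probability $2^{-k}+0.1$. Thus, with probability at least~$1/2$, running the test on a uniform~$u$ and applying Lemma~\ref{lem:balls} to $S$ yields an $L^{\O(1)}$-clustered set of weight at least $(1-\eps)a(V)/\rho_1$. Together with the rounding loss this proves~(ii).
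\end{proof}

\section{Application to Minor-Closed Classes and Chordal Graphs}\label{sec:classes}
For these hosts we need neither preprocessing nor quasi-polynomial time, and the lower bounds become $\NP$-hardness results with penalty subgraphs of constant size.

Let $C_{h,m}$ be the graph whose nodes are the words of length less than~$h$ over an alphabet of $m$ letters, two words being adjacent if one is a proper prefix of the other. This graph is chordal and has clique number~$h$ and tree-width~$h-1$. The graph~$C_{2,m}$ is a star.

\begin{lemma}\label{lem:closure}
For fixed $h\geq2$ and $1\leq\rho<h$, it is $\NP$-hard to approximate the node-SGSP on the hosts~$C_{h,m}$ with ratio~$\rho$. This holds even if all penalty subgraphs are stars of bounded size with at least two nodes.
\end{lemma}
\begin{proof}
Dinur, Guruswami, Khot and Regev~\cite{dgkr} proved the following. For every $\gamma>0$ there is a $k$ such that it is $\NP$-hard to distinguish whether a $k$-uniform hypergraph~$H$ on $m$ nodes has an independent set of size at least~$(1-\gamma)m$, or has none of size greater than~$\gamma m$. Here a set is independent if it contains no hyperedge.

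We use the nodes of $H$ as letters. A word of length~$j$ has reward~$m^{-j}$. The reward of a selection is then the expected number of its members among the prefixes of a uniformly random word of length~$h-1$. The total reward is $h$. We put the penalty~$h$ on every set $\{x,y_1,\dots,y_k\}$ for which there is a hyperedge $\{u_1,\dots,u_k\}$ such that $xu_i$ is a prefix of $y_i$ for all $i$. These sets span stars with center~$x$, and their number is polynomial.

If $I$ is independent and $|I|\geq(1-\gamma)m$, the words over $I$ form a $\Pen$-free set. Its profit is at least $\sum_{j<h}(1-\gamma)^j\geq h(1-\gamma h)$.

Suppose instead that all independent sets have size at most~$\gamma m$. A selection~$S$ of positive profit is $\Pen$-free. So for $x\in S$, the letters~$u$ such that $xu$ is a prefix of a member of $S$ form an independent set. Reveal the random word letter by letter. After its first prefix in $S$, it has another one with probability at most~$\gamma$. Hence $f(S)\leq1+\gamma h$. For small $\gamma$ the quotient of the two bounds exceeds $\rho$.
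\end{proof}

\subsection{Trees and Chordal Graphs}
\begin{theorem}[Chordal hosts]\label{thm:chordal}
Fix $\omega\geq2$. On chordal hosts with clique number at most~$\omega$, both the node-SGSP and the set-SGSP can be approximated with ratio~$\omega$ in polynomial time, and every smaller constant ratio is $\NP$-hard. On trees the same holds with ratio~$2$.
\end{theorem}
\begin{proof}
A proper coloring with $\omega$ colors can be computed in polynomial time. In the node-SGSP, the best selection inside a color class is found node by node. In the set-SGSP, a color class contains no penalty set, so it is best to take all of it. Now apply Lemma~\ref{lem:restrict} to a random color class. The hardness is Lemma~\ref{lem:closure}.
\end{proof}

\subsection{Minor-Closed Classes}
Let $\Class$ be a proper minor-closed class that contains a nonempty graph, and put
\begin{align*}
\tau(\Class)\coloneqq\max\{h: C_{h,m}\in\Class\text{ for all }m\}.
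\end{align*}
We need two known results about such classes.

\begin{theorem}[Norin, Scott and Wood~{\cite[Theorem~6]{nsw}}]\label{thm:nsw}
For every $\rho>\tau(\Class)$ there is a constant~$K$ with $\chi_K(G)\leq\rho$ for all $G\in\Class$.
\end{theorem}

\begin{theorem}[Demaine, Hajiaghayi and Kawarabayashi~\cite{dhk}]\label{thm:dhk}
For every fixed $j\geq2$, the nodes of any $G\in\Class$ can be partitioned in polynomial time into sets $V_1,\dots,V_j$ such that the tree-width of each $G-V_i$ is bounded by a constant depending only on $\Class$ and $j$.
\end{theorem}

\begin{theorem}[Minor-closed hosts]\label{thm:minor}
The node-SGSP on a proper minor-closed class~$\Class$ can be approximated in deterministic polynomial time with every constant ratio~$\rho>\tau(\Class)$. Every constant ratio $1\leq\rho<\tau(\Class)$ is $\NP$-hard.
\end{theorem}
\begin{proof}
The hardness is Lemma~\ref{lem:closure} with $h=\tau(\Class)$. For the algorithm, choose $\tau(\Class)<\rho_1<\rho$ and $j$ with $(1-1/j)/\rho_1\geq1/\rho$. Let $K$ be given by Theorem~\ref{thm:nsw} for $\rho_1$, and compute the partition of Theorem~\ref{thm:dhk}. For each $i$ we find a most profitable $K$-clustered selection in $G-V_i$, and we return the best of these.

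For the analysis, draw a $K$-clustered set~$X$ from an optimal solution of~\eqref{lp:color} and, independently, a uniform index~$i$. Each node lies in $X\setminus V_i$ with probability at least~$1/\rho$. All subsets of $X\setminus V_i$ are $K$-clustered, so Lemma~\ref{lem:restrict} gives the ratio.

It remains to solve the subproblems. A $K$-clustered selection in $G-V_i$ is a \emph{packing} of pairwise disjoint and nonadjacent connected sets~$C$ with $|C|\leq K$, and its profit is the sum of the values~$f(C)$. Take a tree decomposition of $G-V_i$ with bags of size at most a constant~$b$, and assign each such set~$C$ to all bags that it meets. These bags form a subtree, and two sets that intersect or are adjacent share a bag. A packing has at most $b$ members assigned to any bag. So the usual dynamic program for independent sets, with these members as its state, has $n^{\O(Kb)}$ states per bag and finds an optimal packing (cf.~\cite{dms}).
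\end{proof}

Table~\ref{tab:values} lists some thresholds. The value for surfaces is taken from~\cite[Corollary~7]{nsw}. The others follow from the clique number and the tree-width of $C_{h,m}$.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c}
Hosts & Threshold\\
\hline
Forests & $2$\\
Planar graphs, or graphs on any fixed surface & $3$\\
Tree-width at most $t$ & $t+1$\\
No $K_t$ minor, $t\geq3$ & $t-1$
\end{tabular}
\caption{Polynomial-time approximation thresholds of the node-SGSP, assuming $\mathrm{P}\neq\NP$.}
\label{tab:values}
\end{table}

These thresholds are caused by nodes that lie in many penalty sets. Under the frequency restriction of~\cite{hkk} they disappear.

\begin{theorem}[Bounded frequency]
On every proper minor-closed class, the node-SGSP has a polynomial-time approximation scheme if each node lies in at most a constant number~$\Phi$ of penalty sets.
\end{theorem}
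\begin{proof}
By Theorem~\ref{thm:dhk} and Lemma~\ref{lem:restrict}, it suffices to solve the problem exactly on each $G-V_i$. Discard the penalty sets that meet $V_i$. In a tree decomposition of $G-V_i$, add to each bag the remaining penalty sets that meet it. Since these sets are connected, we obtain a tree decomposition of the incidence graph between nodes and penalty sets. The bags grow by a factor of at most~$\Phi+1$. Instances whose incidence graph has bounded tree-width are solvable in polynomial time (cf.~\cite{hkk,capelli}).
\end{proof}

\section{Conclusion}
For node rewards and connected penalties, the host helps an approximation algorithm only through its colorings with small components. Under non-uniform ETH, the function $K\mapsto\chi_K(G)$ describes the trade-off between ratio and running time on every fixed host. This holds from polylogarithmic $K$ upwards, up to a factor~$1-\eps$ in the ratio and a factor~$K^\beta$ in the exponent. Arbitrary reward subgraphs cost at most a further factor of two in the ratio, provided the penalty subgraphs have at least two nodes. For the node-SGSP on proper minor-closed classes, and for both variants on chordal graphs of bounded clique number, the polynomial-time threshold is exact unless $\mathrm{P}=\NP$.

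Three questions remain. For polynomial time on general hosts, our bounds place the relevant component size between $\log n$ and a power of $\log n$, and we do not know its exact order. The factor of two in Theorem~\ref{thm:set} is not shown to be tight. Finally, the penalty subgraphs in our reductions branch, so smaller ratios may be possible when all of them are paths, as is natural for tours in a transport network.

\end{document}
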